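\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dist}{\mathrm{Dist}}

\title{The Limits of Attention Design against Strategic Opinion Manipulation in Multiplex Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that merges several influence networks into one consensus can defend itself against misreporting by choosing how much attention each network receives. Ebrahimi and Franceschetti solved this design problem for layers with a common stationary distribution and for two general layers. We determine its exact worst-case value for any number of general (primitive, possibly directed) layers. Let opinions lie in $[0,1]$, let $c_l$ be the smallest misreporting cost on layer $l$, and let $\Gamma=\sum_l c_l$. Every multiplex has attention weights, independent of the opinions, under which distortion is at most $\Psi(\Gamma)=\max_{x\in[0,1]}x^2(1-x)/(\Gamma+x^2)$, and no smaller bound is valid. For given $c_1,\dots,c_L$, this is also the exact worst case of linking identities across layers. With $L$ layers and unit costs, the value is asymptotic to $4/(27L)$, against $1/(4L)$ for the best weights chosen without seeing the network. We then show that $\Psi$ is a computational threshold. For fixed $\eta\in(0,1)$, distortion $(1+\eta)\Psi$ can be reached in quasi-polynomial time. When $L$ is part of the input, reaching $(1+L^{-\gamma})\Psi$ is PPAD-hard for every fixed $\gamma>0$, and it is NP-hard to distinguish instances that admit zero distortion from instances in which all weights give at least $(1-\eta)\Psi$. Both hardness results hold with unit costs and known binary opinions, on weighted directed layers.
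\end{abstract}

\section{Introduction}\label{sec:intro}

When opinions are aggregated by repeated averaging, each agent counts in proportion to their centrality~\cite{degroot,golub}. An agent who cares about the outcome therefore has a reason to exaggerate. If the aggregator listens to several channels, the agent can also choose where to exaggerate, and will favor the channel that offers the most influence for the price. Ebrahimi and Franceschetti~\cite{ef} model this as a game on a multiplex network. They compute its equilibrium and study the \emph{distortion}, which is the distance between the equilibrium consensus and the truthful one.

Their analysis offers the platform two instruments. It can \emph{link identities}, so that each agent must say the same thing on every layer. It can also adjust the \emph{attention weights} with which the layers are merged. The second instrument is easier to deploy but harder to understand, because a change in attention also changes who is central. The optimal weights are found in~\cite{ef} in closed form when the layers share a stationary distribution, and by root-finding when there are two layers. For three or more general layers, that paper gives a gradient and a polynomial description of the problem, and asks when a closed form can be recovered.

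In this paper we ask how far those design results can be extended. How small a distortion can attention guarantee when the layers are arbitrary? How much of that guarantee requires knowing the network, and how much can be computed?

\subsubsection*{Paper overview and contributions}
We normalize opinions to $[0,1]$ and write $\Gamma$ for the sum, over layers, of the smallest misreporting cost on the layer. Our first result is that every multiplex with primitive layers has \emph{balanced} weights, defined by a fixed-point equation, which keep distortion at most $\Psi(\Gamma)$ for all opinion profiles at once. The bound is sharp for every vector of layer costs, and it equals the worst case under identity linking (Theorem~\ref{thm:value}). For unit costs we also find the exact guarantee available to a platform that does not see the network. Uniform attention is then optimal, and it loses a factor that tends to $27/16$ (Theorem~\ref{thm:blind}).

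We next turn to computation. The guarantee can be approached within any fixed factor in quasi-polynomial time (Theorem~\ref{thm:algo}). Improving on it by any fixed factor is NP-hard, even when zero distortion is attainable (Theorem~\ref{thm:np}). Attaining it to inverse-polynomial precision is PPAD-hard (Theorem~\ref{thm:ppad}). For unit costs, so that $\Gamma=L$, and for fixed $\eta\in(0,1)$ and $\gamma>0$, the results are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Target distortion & Always attainable? & Finding the weights\\
\midrule
$(27/16+o(1))\,\Psi(L)$ & yes & uniform attention\\
$(1+\eta)\,\Psi(L)$ & yes & quasi-polynomial time\\
$(1+L^{-\gamma})\,\Psi(L)$ & yes & PPAD-hard\\
below $(1-\eta)\,\Psi(L)$ & no & NP-hard, even if $0$ is attainable\\
\bottomrule
\end{tabular}
\end{center}

\subsubsection*{A key takeaway}
In the worst case, the shifts of centrality caused by merging cost a well-informed platform no additional distortion: arbitrary layers are no worse than identical ones. The cost is in information and computation. To obtain the full guarantee the platform must see the network and solve a hard fixed-point problem.

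Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} recalls the model. Sections~\ref{sec:value}, \ref{sec:algo} and~\ref{sec:hard} give the guarantee, the algorithm and the computational lower bounds. Section~\ref{sec:numerics} works through an example and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} contains the proofs.

\section{Related Work}\label{sec:related}

Three bodies of work bear on our results: (i) opinion aggregation on multiplex networks, (ii) optimization over mixtures of Markov chains, and (iii) the computation of approximate fixed points.

\emph{Opinion aggregation on multiplex networks.} Shiu and Naghizadeh~\cite{shiu} study merged-layer dynamics with truthful agents. The strategic model, its equilibrium, and the notions of leverage, manipulability and linking are due to~\cite{ef}. Theorem~6.2 there shows that an agent's manipulability equals its linked value exactly when their leverage is proportional to their cost across layers, and our balanced weights are suggested by that equality case. With a common stationary distribution and costs that depend only on the layer, attention proportional to cost gives equality for everyone. With general layers, $L$ weights usually cannot do so. We show that one aggregate condition per layer can always be met, and that it suffices for the same worst-case guarantee.

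\emph{Mixtures of Markov chains.} Optimizing a long-run linear cost over convex combinations of stochastic matrices is known to be NP-hard. Vlassis, Littman and Barber~\cite{vlassis} prove this for discounted blind controllers, and Banijamali et al.~\cite{banijamali} treat mixtures of policies, including average costs and hardness of approximation. Junges et al.~\cite{junges} relate reachability in parametric Markov models to the existential theory of the reals. Hardness of exact optimization is therefore to be expected here. Our contribution is to locate the level at which NP-hardness begins, and to show that the search problem at that level, although always solvable, is PPAD-hard. Our reductions feed independent letters of unknown law to a finite automaton, a device familiar from the simulation of biased coins~\cite{mossel}.

\emph{Approximate fixed points.} The overall picture resembles that for two-player Nash equilibria, which can be approximated to constant precision in quasi-polynomial time~\cite{lmm} and are PPAD-hard at inverse-polynomial precision~\cite{cdt}. We borrow support enumeration from~\cite{lmm,barman}; dimension reduction is used for equilibrium computation in~\cite{alsv}. Sampling a sparse approximation of an exact solution does not suffice in our setting, since a stationary distribution can react sharply to a small change of weights. We apply Brouwer's theorem after reducing the dimension instead. Our PPAD reduction starts from the \textsc{Pure-Circuit} problem of Deligkas, Fearnley, Hollender and Melissourgos~\cite{pure}.

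\section{Model}\label{sec:model}

\subsection{Merged averaging and strategic reports}

We use the model of~\cite{ef}. There are $N\ge2$ agents and $L$ layers, with row-stochastic matrices $W^{(1)},\dots,W^{(L)}$. The platform picks $\alpha$ in the closed probability simplex $\Delta\subset\R^L$ and forms $C(\alpha)=\sum_l\alpha_lW^{(l)}$.

\begin{assumption}[Primitive layers and bounded opinions]
Every $W^{(l)}$ is primitive, and every opinion $\theta_i$ lies in $[0,1]$.
\end{assumption}

Then $C(\alpha)$ is primitive, and its stationary distribution $\pi=\pi(\alpha)$ is continuous on $\Delta$. The \emph{leverage} of agent $i$ on layer $l$ is $\omega_{i,l}=\alpha_l(\pi^\top W^{(l)})_i$, so that $\sum_l\omega_{i,l}=\pi_i$ and $\sum_i\omega_{i,l}=\alpha_l$. Reports $x_i^{(l)}\in\R$ produce the consensus $y=\sum_{i,l}\omega_{i,l}x_i^{(l)}$. Agent $i$ has costs $c_{i,l}>0$ and minimizes $\frac12(y-\theta_i)^2+\frac12\sum_lc_{i,l}(x_i^{(l)}-\theta_i)^2$.

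Let $\bar\theta=\pi^\top\theta$ be the truthful consensus, and put $K_i=\sum_l\omega_{i,l}^2/c_{i,l}$ and $K=\sum_iK_i$. By~\cite[Theorems~4.1 and~4.2]{ef}, the game has a unique Nash equilibrium, whose consensus $y^*$ satisfies
\begin{equation}\label{eq:dist}
y^*-\bar\theta=\frac{\sum_i(K_i-K\pi_i)\,\theta_i}{1+K}.
\end{equation}
Write $\Dist(\alpha)=|y^*-\bar\theta|$, and let $D(\alpha)$ be its maximum over $\theta\in[0,1]^N$. The coefficients in \eqref{eq:dist} sum to zero, so
\begin{equation}\label{eq:robust}
D(\alpha)=\max_{S}\frac{K_S-K\pi(S)}{1+K}\le1,\qquad K_S=\sum_{i\in S}K_i,
\end{equation}
where $S$ ranges over sets of agents. Our upper bounds concern $D$, so they require no knowledge of opinions. Our lower bounds concern $\Dist$, so they hold even when opinions are known. Under \emph{linking}, each agent posts one report on all layers. This is the one-layer game with matrix $C(\alpha)$ and costs $\sum_lc_{i,l}$.

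\subsection{Single-dissenter instances}

In a \emph{single-dissenter instance}, all costs equal $1$, one agent (labelled $0$) has opinion $1$, and everyone else has opinion $0$. With $p=\pi_0$ and $K'=K-K_0$, equation \eqref{eq:dist} becomes
\begin{equation}\label{eq:single}
y^*-\bar\theta=\frac{K_0(1-p)-K'p}{1+K_0+K'}=\frac{p+K_0}{1+K_0+K'}-p .
\end{equation}
Setting $K'=0$ on the right gives $F(\omega_{0,1},\dots,\omega_{0,L})$, where
\[
F(w)=\frac{\|w\|_2^2\,(1-\|w\|_1)}{1+\|w\|_2^2}.
\]

\section{What attention can guarantee}\label{sec:value}

\subsection{Balanced weights}

Let $c_l=\min_ic_{i,l}$, $\Gamma=\sum_lc_l$ and $\lambda_l=c_l/\Gamma$. Define
\[
\psi_\Gamma(x)=\frac{x^2(1-x)}{\Gamma+x^2},\qquad \Psi(\Gamma)=\max_{0\le x\le1}\psi_\Gamma(x).
\]
Differentiation shows that the maximum is attained at the real root $\xi$ of $\xi^3+3\Gamma\xi=2\Gamma$, and that $\Psi(\Gamma)=1-\frac32\xi$. The function $\Psi$ is decreasing, and $\Psi(\Gamma)\sim4/(27\Gamma)$ as $\Gamma\to\infty$.

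For $\nu\in\R^N$ let
\[
m_l(\nu)=\Big(\sum_i\frac{c_l}{c_{i,l}}\,\big(\nu^\top W^{(l)}\big)_i^2\Big)^{1/2}.
\]
This is a seminorm, with $0<m_l(\nu)\le1$ for probability vectors $\nu$. The \emph{load} of layer $l$ is $r_l=\alpha_lm_l(\pi(\alpha))/\lambda_l$. We call $\alpha$ \emph{balanced} if all loads are equal, that is, if
\begin{equation}\label{eq:balance}
\alpha_l\ \propto\ \frac{c_l}{m_l(\pi(\alpha))}.
\end{equation}

\begin{lemma}[Nearly equal loads]\label{lem:load}
Let $\alpha\in\Delta$ and $x\in[0,1]$, and suppose that $\sigma=\big(\sum_l\lambda_l(r_l-x)^2\big)^{1/2}\le1$. Then $D(\alpha)\le\psi_\Gamma(x)+9\sigma/\Gamma$.
\end{lemma}

\begin{theorem}[The value of attention design]\label{thm:value}\leavevmode
\begin{enumerate}
\item[(a)] Every instance has strictly positive balanced weights, and all balanced weights satisfy $D(\alpha)\le\Psi(\Gamma)$.
\item[(b)] Under linking, distortion is at most $\Psi(\Gamma)$ for every $\alpha\in\Delta$.
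\item[(c)] For all $c_1,\dots,c_L>0$ and $\varepsilon>0$, there is an instance with $c_{i,l}=c_l$ in which distortion is at least $\Psi(\Gamma)-\varepsilon$ for every $\alpha\in\Delta$, with or without linking.
\end{enumerate}
\end{theorem}

\emph{Intuitive interpretation.} The quantity $m_l(\pi)$ measures how strongly layer $l$ funnels attention toward a few agents who can lie cheaply. Rule \eqref{eq:balance} discounts each layer by this amount. Doing so changes $\pi$, which is why the rule is a fixed-point equation. At a solution, the platform has the same worst-case protection as if it had linked identities, although agents remain free to tailor their reports. The comparison is between worst cases for given $c_1,\dots,c_L$. On a particular instance, balanced weights need not be optimal, and linking may do better, for example when different agents are cheap on different layers.

\subsection{Weights chosen without seeing the network}

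\begin{theorem}[Network-independent weights]\label{thm:blind}
Consider all instances with $L$ layers, unit costs and any number of agents. Then
\[
\min_{\alpha\in\Delta}\ \sup_{\text{instances}}\ \Dist(\alpha)=\max_{w\in[0,1/L]^L}F(w)=\frac{1+o(1)}{4L}\qquad(L\to\infty),
\]
and uniform attention attains the minimum.
\end{theorem}

\emph{Intuitive interpretation.} With the minimum and the supremum exchanged, the value is $\Psi(L)$ by Theorem~\ref{thm:value}. Seeing the network is therefore worth a factor tending to $27/16$. Against uniform attention, the asymptotically worst manipulator captures half of the layers entirely. Against balanced attention, it captures about two thirds of every layer.

\section{Approaching the guarantee}\label{sec:algo}

For computational statements, all data are rational and listed explicitly, and $B$ denotes the bit length of the input.

\begin{theorem}[Approximation scheme]\label{thm:algo}
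For each fixed $\eta\in(0,1)$ there is a deterministic algorithm that, given the layers and the costs, finds a rational $\alpha\in\Delta$ with $D(\alpha)\le(1+\eta)\Psi(\Gamma)$ in time $B^{O(\log N)}$. The implied constant depends only on $\eta$.
\end{theorem}

\emph{Intuitive interpretation.} Rule \eqref{eq:balance} depends on centrality only through Euclidean lengths, and Lemma~\ref{lem:load} needs these lengths to be right only on average over layers. At that precision, the whole population can be represented by a weighted panel of $O(\log N)$ agents. The algorithm tries every panel and solves for its weights exactly. The number of layers does not appear in the exponent.

\section{Can the platform do better?}\label{sec:hard}

The instances of Theorem~\ref{thm:value}(c) have no good weights at all. One might still hope for an efficient method that beats $\Psi$ whenever much better weights exist, or at least for one that always attains $\Psi$. We rule out both, under standard complexity assumptions.

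\subsection{Networks that run a stopping rule}

Regard the layers as letters. A \emph{stopping rule} consists of stochastic matrices $A^{(1)},\dots,A^{(L)}$ on a finite state set $Q\ni0$, such that $\sum_lA^{(l)}$ is irreducible and has a positive $(0,0)$ entry. It starts in state $0$ and reads independent letters with a strictly positive law $\beta$. On letter $l$ it moves according to $A^{(l)}$, and it stops at its first return time $\tau$ to $0$. Put
\[
p(\beta)=\frac1{\E\tau},\qquad w_l(\beta)=p(\beta)\,\Pr(\text{the last letter read is }l).
\]

\begin{lemma}[Simulation]\label{lem:sim}
Given a stopping rule with rational entries and an integer $M\ge2$, one can construct a single-dissenter instance with primitive layers and $N\le M|Q|$ agents, in time polynomial in $M$ and the size of the rule, with the following properties. For every $\alpha\in\Delta$, with $\beta_l=(1-\frac1M)\alpha_l+\frac1{ML}$,
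\begin{enumerate}
\item[(i)] $|y^*-\bar\theta-F(w(\beta))|\le5/M$;
\item[(ii)] $y^*<\bar\theta$ whenever $p(\beta)\le1/(3LN)$.
\end{enumerate}
\end{lemma}

\emph{Intuitive interpretation.} Each step of the merged random walk draws a layer from $\alpha$. A network can use these draws to estimate the platform's weights, and then decide when, and through which layer, attention returns to the dissenter.

\subsection{Beating the guarantee}

\begin{theorem}[Hardness below the guarantee]\label{thm:np}
Fix $\eta\in(0,1)$. For single-dissenter instances, it is NP-hard to distinguish
\[
\min_{\alpha\in\Delta}\Dist(\alpha)=0\qquad\text{from}\qquad\min_{\alpha\in\Delta}\Dist(\alpha)\ge(1-\eta)\Psi(L).
\]
Under the Exponential Time Hypothesis, no algorithm distinguishes the two cases in time $f(L)B^{o(L)}$, for any computable $f$.
\end{theorem}

\emph{Intuitive interpretation.} The optimum always lies in $[0,\Psi(L)]$, and it is hard to tell which end of this interval it is near. Since $\Dist(\alpha)$ is easy to evaluate, it is also hard to find weights with distortion below $(1-\eta)\Psi(L)$ under the promise that zero is attainable. For a common stationary distribution, zero distortion is decided by a sign test~\cite[Theorem~7.1]{ef}; unless $\mathrm{P}=\mathrm{NP}$, general layers admit no polynomial-time test. The polynomial description in~\cite[Theorem~7.3(a)]{ef}, together with the decision procedure of~\cite{bpr}, gives a test in time $B^{O(L)}$. The last assertion of the theorem says that this exponent has the optimal order.

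\subsection{Attaining the guarantee}

\begin{theorem}[Hardness at the guarantee]\label{thm:ppad}
Fix $\gamma>0$. Given a single-dissenter instance, it is PPAD-hard to find a rational $\alpha\in\Delta$ with $\Dist(\alpha)\le(1+L^{-\gamma})\Psi(L)$.
\end{theorem}

\emph{Intuitive interpretation.} Such weights always exist, by Theorem~\ref{thm:value}(a) and continuity. That theorem is proved with Brouwer's theorem, and the present result shows that the fixed-point difficulty belongs to the design problem itself. The platform is asked only for low distortion. Yet on our instances, every weight vector that delivers it encodes a solution of a prescribed fixed-point problem.

\section{Numerical illustration}\label{sec:numerics}

\begin{example}[Uniform and balanced attention]
Take a single-dissenter instance with two layers, so that $\Psi(2)\approx0.061$. Every agent gives the dissenter weight $0.9$ on layer $1$ and $0.1$ on layer $2$, and spreads the rest evenly over the other agents. Let the number of agents tend to infinity, so that $m_1\to0.9$ and $m_2\to0.1$. The two layers alone have distortions $F(0.9,0)\approx0.045$ and $F(0,0.1)\approx0.009$. Uniform attention gives $F(0.45,0.05)\approx0.085$, which is worse than either layer and exceeds $\Psi(2)$. The balanced weights $(0.1,0.9)$ give $F(0.09,0.09)\approx0.013$. They meet the guarantee, although they are not optimal for this instance.
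\end{example}

\section{Conclusion}\label{sec:conclusion}

For primitive layers and opinions in $[0,1]$, the worst-case value of attention design is exactly $\Psi(\Gamma)$, the same as that of identity linking. The platform can come within any fixed factor of this value in quasi-polynomial time. When the number of layers is part of the input, attaining it to inverse-polynomial precision is PPAD-hard, and improving on it by a fixed factor is NP-hard.

Two questions remain. We do not know whether the running time in Theorem~\ref{thm:algo} can be made polynomial for fixed $\eta$. Also, our hard instances use weighted directed layers, and we do not know whether the two hardness results hold for undirected ones.

\begin{thebibliography}{99}
\bibitem{alsv} N.~Alon, T.~Lee, A.~Shraibman and S.~Vempala. The approximate rank of a matrix and its algorithmic applications. \emph{STOC}, 2013.
\bibitem{banijamali} E.~Banijamali, Y.~Abbasi-Yadkori, M.~Ghavamzadeh and N.~Vlassis. Optimizing over a restricted policy class in Markov decision processes. arXiv:1802.09646, 2018.
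\bibitem{barman} S.~Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carath\'eodory's theorem. \emph{STOC}, 2015.
\bibitem{bpr} S.~Basu, R.~Pollack and M.-F.~Roy. On the combinatorial and algebraic complexity of quantifier elimination. \emph{Journal of the ACM}, 43(6):1002--1045, 1996.
\bibitem{chkx} J.~Chen, X.~Huang, I.~A.~Kanj and G.~Xia. Strong computational lower bounds via parameterized complexity. \emph{Journal of Computer and System Sciences}, 72(8):1346--1367, 2006.
\bibitem{cdt} X.~Chen, X.~Deng and S.-H.~Teng. Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM}, 56(3), 2009.
\bibitem{degroot} M.~H.~DeGroot. Reaching a consensus. \emph{Journal of the American Statistical Association}, 69:118--121, 1974.
\bibitem{pure} A.~Deligkas, J.~Fearnley, A.~Hollender and T.~Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. \emph{FOCS}, 2022. arXiv:2209.15149.
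\bibitem{ef} R.~Ebrahimi and M.~Franceschetti. Strategic opinion manipulation in multiplex networks. arXiv:2609.22524, 2026.
\bibitem{golub} B.~Golub and M.~O.~Jackson. Na\"ive learning in social networks and the wisdom of crowds. \emph{American Economic Journal: Microeconomics}, 2(1):112--149, 2010.
\bibitem{jl} W.~B.~Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemporary Mathematics}, 26:189--206, 1984.
\bibitem{junges} S.~Junges, J.-P.~Katoen, G.~A.~P\'erez and T.~Winkler. The complexity of reachability in parametric Markov decision processes. arXiv:2009.13128, 2020.
\bibitem{lmm} R.~J.~Lipton, E.~Markakis and A.~Mehta. Playing large games using simple strategies. \emph{ACM EC}, 2003.
\bibitem{mossel} E.~Mossel and Y.~Peres. New coins from old: Computing with unknown bias. \emph{Combinatorica}, 25(6):707--724, 2005.
\bibitem{shiu} R.-A.~Shiu and P.~Naghizadeh. Coordination games on multiplex networks: Consensus, convergence, and stability of opinion dynamics. arXiv:2603.07633, 2026.
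\bibitem{vlassis} N.~Vlassis, M.~L.~Littman and D.~Barber. On the computational complexity of stochastic controller optimization in POMDPs. \emph{ACM Transactions on Computation Theory}, 4(4), 2012.
\end{thebibliography}

\appendix

\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:load}}
Fix a set $S$ and let $p=\pi(S)$. Define $r_{S,l}$ as $r_l$, but with the sum in $m_l$ restricted to $i\in S$. Put $\kappa=\Gamma K$ and $\kappa_S=\Gamma K_S$. The definitions give
\[
\kappa=\sum_l\lambda_lr_l^2,\qquad \kappa_S=\sum_l\lambda_lr_{S,l}^2,\qquad 0\le r_{S,l}\le r_l .
\]
Since $c_l\le c_{i,l}$, we have $\lambda_lr_{S,l}\le(\sum_{i\in S}\omega_{i,l}^2)^{1/2}\le\sum_{i\in S}\omega_{i,l}$, and so $\sum_l\lambda_lr_{S,l}\le p$.

By the triangle inequality, $|\sqrt\kappa-x|\le\sigma$. Hence $\sqrt\kappa\le2$ and $|\kappa-x^2|\le3\sigma$. In particular $\kappa_S\le x^2+3\sigma$. By Cauchy--Schwarz we also have
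\[
\kappa_S\le\sum_l\lambda_lr_{S,l}\,r_l\le x\sum_l\lambda_lr_{S,l}+\sigma\sqrt{\kappa_S}\le xp+2\sigma .
\]
Combining these bounds,
\[
\kappa_S-\kappa p\le x\big(\min\{x,p\}-xp\big)+6\sigma\le x^2(1-x)+6\sigma .
\]
The last step holds because the bracket equals $p(1-x)$ if $p\le x$ and $x(1-p)$ if $p\ge x$. By \eqref{eq:robust}, $D(\alpha)(\Gamma+\kappa)\le x^2(1-x)+6\sigma$. As $D(\alpha)\le1$ and $x^2\le\kappa+3\sigma$, it follows that $D(\alpha)(\Gamma+x^2)\le x^2(1-x)+9\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:value}}
(a) The map that sends $\alpha$ to the normalization of $(c_l/m_l(\pi(\alpha)))_l$ is a continuous self-map of $\Delta$ with strictly positive values. By Brouwer's theorem it has a fixed point, which is balanced. At any balanced point, the common load is $x=\sum_l\lambda_lr_l=\sum_l\alpha_lm_l(\pi)\le1$. Apply Lemma~\ref{lem:load} with $\sigma=0$.

(b) The linked game has one layer, and its smallest cost is at least $\Gamma$. Apply (a) to it and use that $\Psi$ is decreasing.

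(c) Take agents $0,1,\dots,M$, with $\theta_0=1$ and all other opinions $0$. Let every row of every layer be $(\xi,\frac{1-\xi}M,\dots,\frac{1-\xi}M)$. Then $\pi_0=\xi$, $K_0=t\xi^2$ and $K-K_0=t(1-\xi)^2/M$, where $t=\sum_l\alpha_l^2/c_l$ without linking and $t=1/\Gamma$ with linking. In both cases $1/\Gamma\le t\le1/\min_lc_l$, the lower bound by Cauchy--Schwarz. As $M\to\infty$, \eqref{eq:dist} converges uniformly in $\alpha$ to $t\xi^2(1-\xi)/(1+t\xi^2)\ge\Psi(\Gamma)$. \qed

\subsection{Proof of Theorem~\ref{thm:blind}}
\emph{Upper bound.} Let $\alpha$ be uniform. For a set $S$, put $w_l=\sum_{i\in S}\omega_{i,l}\le1/L$ and $p=\|w\|_1=\pi(S)$. Since $K\ge K_S$ and $K_S\le\|w\|_2^2$,
\[
\frac{K_S-Kp}{1+K}\le\frac{K_S(1-p)}{1+K_S}\le F(w).
\]

\emph{Lower bound.} Fix $\alpha$, ordered so that $\alpha_1\ge\dots\ge\alpha_L$, and fix $w\in[0,1/L]^L$ with sum $p$. Define $w'$ by $w'_1+\dots+w'_j=\min\{p,\alpha_1+\dots+\alpha_j\}$ for all $j$. Then $0\le w'_l\le\alpha_l$ and $\|w'\|_1=p$. The $j$th partial sum of $w'$ is at least $\min\{p,j/L\}$, which bounds the sum of any $j$ entries of $w$. Thus $w'$ majorizes $w$, so $\|w'\|_2\ge\|w\|_2$ and $F(w')\ge F(w)$.

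For $t\in(0,1)^L$, take the single-dissenter instance in which every row of $W^{(l)}$ is $(t_l,\frac{1-t_l}M,\dots,\frac{1-t_l}M)$. It has $\omega_{0,l}=\alpha_lt_l$ and $K'\le1/M$. Letting $M\to\infty$ and $\alpha_lt_l\to w'_l$ in \eqref{eq:single} gives distortion tending to $F(w')$.

\emph{Asymptotics.} On $[0,1/L]^L$ we have $\|w\|_2^2\le p/L$, so $F(w)\le p(1-p)/L\le1/(4L)$. Setting $\lfloor L/2\rfloor$ coordinates to $1/L$ and the others to $0$ gives $(1+o(1))/(4L)$. \qed

\subsection{Proof of Theorem~\ref{thm:algo}}
We use two published results.
\begin{itemize}
\item The Johnson--Lindenstrauss lemma~\cite{jl}, in its inner-product form. For $v_1,\dots,v_N$ in a Euclidean unit ball and $\varepsilon\in(0,1)$, there are $\phi_1,\dots,\phi_N\in\R^d$, with $d=O(\varepsilon^{-2}\log N)$, such that $|\langle\phi_i,\phi_j\rangle-\langle v_i,v_j\rangle|\le\varepsilon$ for all $i,j$.
\item The algorithm of Basu, Pollack and Roy~\cite{bpr} for open semialgebraic sets. Given $s$ strict polynomial inequalities in $d$ variables, of degree at most $k\ge2$ and with $b$-bit integer coefficients, it decides feasibility and, if feasible, returns a rational solution, in time $b^{O(1)}s^{d+1}k^{O(d)}$.
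\end{itemize}

\emph{Required precision.} Suppose first that $\Gamma\le\eta^3/27$. With $x=\eta/3$ we get $\Psi(\Gamma)\ge\psi_\Gamma(x)\ge(1-x)/(1+x)\ge1/(1+\eta)$, so every $\alpha$ works. Otherwise $\Gamma\Psi(\Gamma)\ge\Gamma\psi_\Gamma(1/2)=\Gamma/(8\Gamma+2)\ge\eta^3/62$. By Lemma~\ref{lem:load}, it then suffices to achieve $\sigma\le\eta^4/558$.

Fix a rational $\delta>0$ with $20\delta\le(\eta^4/558)^2$. Fix a polynomial $h$ with rational coefficients such that $\delta\le h(t)\le1$ and $|h(t)-\sqrt t|\le3\delta$ on $[0,1]$. A Bernstein polynomial of $\max\{\delta,\sqrt t\}$ of high enough degree, with its node values rounded to nearby rationals in $[\delta,1]$, will do. Both $\delta$ and $h$ depend only on $\eta$.

\emph{Good vectors.} For a probability vector $\nu\in\R^N$, set
\[
u_l=h\big(m_l(\nu)^2\big),\qquad x=\Big(\sum_l\lambda_l/u_l\Big)^{-1}\le1,\qquad \alpha_l(\nu)=x\lambda_l/u_l .
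\]
Let $\|z\|_*^2=\sum_l\lambda_lm_l(z)^2$, and call $\nu$ \emph{good} if $\|\nu-\pi(\alpha(\nu))\|_*<\delta^2$. At $\alpha(\nu)$ the loads satisfy
\[
|r_l-x|=\frac x{u_l}\,|m_l(\pi)-u_l|\le\frac x{u_l}\big(3\delta+m_l(\pi-\nu)\big).
\]
We have $x/u_l\le1/\delta$ and $\sum_l\lambda_lx/u_l=1$, so $\sum_l\lambda_l(x/u_l)^2\le1/\delta$. For good $\nu$ this gives $\sigma^2\le18\delta+2\delta^{-2}\delta^4\le20\delta$. It remains to find a rational good vector.

\emph{A sparse good vector exists.} The form $\|\cdot\|_*^2$ is positive semidefinite, and it is at most $1$ on each coordinate vector. Hence $\|z\|_*=\|\sum_iz_iv_i\|_2$ for some $v_i$ in a Euclidean unit ball. Apply the Johnson--Lindenstrauss lemma with $\varepsilon=\delta^4/8$, and write $\Phi z=\sum_iz_i\phi_i$. If two probability vectors satisfy $\Phi\nu=\Phi\nu'$, then
\begin{equation}\label{eq:fiber}
\|\nu-\nu'\|_*^2\le\varepsilon\|\nu-\nu'\|_1^2\le4\varepsilon<\delta^4 .
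\end{equation}
Triangulate the polytope $P=\mathrm{conv}\{\phi_i\}\subset\R^d$ without new vertices, and label each vertex by one index $i$ for which it equals $\phi_i$. Barycentric coordinates define a continuous map $b$ from $P$ to the probability vectors with at most $d+1$ nonzero entries, and $\Phi b(q)=q$. The map $q\mapsto\Phi\pi(\alpha(b(q)))$ is a continuous self-map of $P$, so it has a fixed point $q$. By \eqref{eq:fiber}, $b(q)$ is good.

\emph{Search.} Enumerate all supports $J$ of size at most $d+1$. The probability vectors with support $J$ are described by $|J|-1$ variables and $|J|$ strict linear inequalities. The matrix $\sum_l\lambda_l\big(\prod_{j\ne l}u_j\big)(I-W^{(l)})$ is a positive multiple of $I-C(\alpha(\nu))$, and its entries are polynomials in $\nu$ of degree $O(L)$. Let $a_i$ be its principal minor with row and column $i$ deleted. By the Markov chain tree theorem, $a_i>0$ and $\pi_i=a_i/\sum_ja_j$. So $\nu$ is good exactly when
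\[
\Big\|\Big(\sum_ja_j\Big)\nu-a\Big\|_*^2<\delta^4\Big(\sum_ja_j\Big)^2 .
\]
This is a strict polynomial inequality of degree $O(NL)$ in at most $d$ variables. Its coefficients have bit length $B^{O(1)}$ and can be found by interpolation in time $B^{O(d)}$. Running the algorithm of~\cite{bpr} for every $J$ produces a rational good $\nu$ in total time $B^{O(d)}=B^{O(\log N)}$. Output $\alpha(\nu)$. \qed

\subsection{Proof of Lemma~\ref{lem:sim}}
Replace each state other than $0$ by $M$ copies. A copy has the outgoing transitions of its original, and each transition into a copied state is split equally among its copies. Call the resulting matrices $\hat A^{(l)}$. This does not change the joint law of $\tau$ and the letters. The agents are the new states, and the layers are
\[
W^{(l)}=\Big(1-\frac1M\Big)\hat A^{(l)}+\frac1{ML}\sum_j\hat A^{(j)} .
\]
Each layer is irreducible with a loop at $0$, hence primitive. Moreover $C(\alpha)=\sum_l\beta_l\hat A^{(l)}$.

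The stationary probability $\pi_i$ is the expected number of visits to $i$ at times $0,\dots,\tau-1$, divided by $\E\tau$. Therefore $\pi_0=p(\beta)=:p$, and $w_l=\beta_la_l$ with $a_l=(\pi^\top\hat A^{(l)})_0\in[0,1]$. If $\bar a$ is the average of the $a_l$, then $\omega_{0,l}-w_l=(\alpha_l\bar a-a_l/L)/M$. Hence $\sum_l|\omega_{0,l}-w_l|\le2/M$ and $|K_0-\|w\|_2^2|\le4/M$. The copies of a state have equal centrality, which is at most $1/M$, so $K'\le\sum_{i\ne0}\pi_i^2\le1/M$. The right side of \eqref{eq:single} is $1$-Lipschitz in each of $K_0,K'\ge0$. This proves (i).

For (ii), note that $K_0\le p^2$. The other agents have fewer than $LN$ leverages, with sum $1-p$, so $K'\ge(1-p)^2/(LN)$. The numerator in \eqref{eq:single} is therefore negative if $p<(1-p)/(LN)$, which holds when $p\le1/(3LN)$. \qed

\medskip
\emph{Two facts for the reductions.} We describe stopping rules in words, keeping only the states reachable from $0$. First, for $\Gamma=L\ge1$ we have $\xi\in[\frac12,\frac23]$ and $\frac1{10L}\le\Psi(L)\le\frac1L$. Second, every $w\ge0$ with sum $p\le1$ satisfies
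\begin{equation}\label{eq:F}
F(w)\ \ge\ \Psi(L)-O\Big(\frac{(p-\xi)^2}L\Big)+\frac{1-p}4\sum_l\Big(w_l-\frac pL\Big)^2,
\end{equation}
with an absolute implied constant. Indeed, $\|w\|_2^2=p^2/L+\sum_l(w_l-p/L)^2$, and $t/(1+t)$ has derivative at least $1/4$ on $[0,1]$. So $F(w)$ is at least $\psi_L(p)$ plus the last term of \eqref{eq:F}. Finally, $\psi_L'(\xi)=0$ and $|\psi_L''|=O(1/L)$ on $[0,1]$.

\subsection{Proof of Theorem~\ref{thm:np}}
We reduce from \textsc{Clique}: does a simple graph $G$ on $\{1,\dots,n\}$ contain a clique of size $k$? This problem is NP-hard, and under the Exponential Time Hypothesis it has no $f(k)n^{o(k)}$ algorithm~\cite{chkx}. Assume $2\le k\le n$. By adding isolated vertices, assume that $n$ is large in terms of $\eta$. Put $L=k+1$, $M=n^3$ and $T=n^{10}$, and choose a rational $a$ within $n^{-3}$ of $\xi$.

\emph{The rule.} A \emph{reading} of a letter $l\le k$ consumes $T$ fresh letters, counts the number $X$ that equal $l$, and returns an integer nearest to $2n^2X/T$. A \emph{round} takes, for each pair $l<j\le k$, fresh readings of $l$ and $j$. It succeeds if every pair returns two adjacent vertices of $G$. The \emph{test} performs $n^3$ rounds and passes if all of them succeed. It uses at most $n^5$ readings and $n^{15}$ letters.

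With probability $1-n^{-18}$, the rule simply stops after each letter with probability $a$. Otherwise it runs the test. After a failed test it stops on the next letter. After a passed test it stops after each further letter with probability $n^{-60}$.

The rule stores the index of the current reading, a clock, a count, the previous output and a flag. It thus has $O(n^{27})$ states. Lemma~\ref{lem:sim} gives an instance with $N=O(n^{30})$, in time polynomial in $n$ with an exponent independent of $k$.

\emph{If the test rarely passes, distortion is large.} Suppose that under $\beta$ the test passes with probability at most $e^{-n}$. Then
\[
\E\tau=\frac{1-n^{-18}}a+n^{-18}\,O\big(n^{15}+e^{-n}n^{60}\big)=\frac1\xi+O(n^{-3}).
\]
By Lemma~\ref{lem:sim}(i), \eqref{eq:F} and $\Psi(L)\ge1/(10n+10)$,
\begin{equation}\label{eq:no}
y^*-\bar\theta\ge\Psi(L)-O(n^{-3})\ge(1-\eta)\Psi(L).
\end{equation}

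\emph{No clique.} Fix any $\alpha$, and let $Y_1,\dots,Y_k$ be independent readings of the letters $1,\dots,k$. In every outcome, some pair $Y_l,Y_j$ is not an edge of $G$. Hence some fixed pair fails with probability at least $1/\binom k2\ge n^{-2}$. The test passes with probability at most $(1-n^{-2})^{n^3}\le e^{-n}$, so \eqref{eq:no} holds for every $\alpha$.

\emph{A clique $v_1,\dots,v_k$.} Put $\beta_l=v_l/(2n^2)$ for $l\le k$, and give the remaining mass, at least $1/2$, to letter $L$. All entries exceed $1/(ML)$, so $\beta$ arises from some $\alpha^-\in\Delta$. By Chebyshev's inequality, a reading of $l$ differs from $v_l$ with probability at most $4n^4/T=4n^{-6}$. The test therefore passes with probability at least $1-4/n\ge1/2$, and $\E\tau\ge n^{42}/2\ge3LN$. By Lemma~\ref{lem:sim}(ii), $y^*<\bar\theta$ at $\alpha^-$.

At $\alpha^+=(0,\dots,0,1)$ we have $\beta_1\le n^{-3}$. By Markov's inequality, a reading of letter $1$ is nonzero with probability at most $4/n\le1/2$. Since $0$ is not a vertex, the test passes with probability at most $2^{-n^3}$, and \eqref{eq:no} gives $y^*>\bar\theta$. By continuity, distortion vanishes somewhere on the segment from $\alpha^-$ to $\alpha^+$.

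Since $L=k+1$ and $B=n^{O(1)}$, both assertions follow. \qed

\subsection{Proof of Theorem~\ref{thm:ppad}}
An instance of \textsc{Pure-Circuit} has $n$ nodes, each of which is the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$, subject to the following constraints.
\begin{itemize}
\item A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete~\cite[Theorem~2.1]{pure}. By taking disjoint copies, assume that $n$ is large. All estimates below are uniform over circuits and over $\alpha$.

\emph{Parameters.} Fix an integer $b\ge\max\{5,5/\gamma\}$, and put
\[
R=n^2,\quad s=R^{-4},\quad L=R^b,\quad M=R^5L,\quad H=3600,\quad T=HR^3 .
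\]
Assign to the nodes $v$ disjoint groups $G_v$ of $sL$ letters each, and call the remaining letters \emph{plain}. Given $\beta$, let $z_v=R^3\beta(G_v)$ and $Z=\max_vz_v$.

\emph{The rule.} With probability $1-2ns$, the rule enters \emph{ordinary mode}. There it stops after each letter with probability $a$ if the letter is plain, and with probability $a/R$ otherwise. The number $a$ is chosen below. For each node $v$, with probability $2s$, the rule instead runs the following \emph{test for $v$}.

First it reads $T$ letters. For each input $u$ of the gate with output $v$, it counts the number $X_u$ of letters in $G_u$. It then computes a bit. For a NOR gate, the bit is $1$ exactly when both counts are below $H/2$. For the first output of a PURIFY gate, it is $1$ exactly when $X_u\ge H/3$. For the second output, it is $1$ exactly when $X_u\ge2H/3$.

Next it restarts its clock. If the bit is $1$, or if no letter of $G_v$ appears at times $1,\dots,T-1$, it stops at time $T$. Otherwise let $t<T$ be the first such appearance. A fair coin decides whether it stops at time $t$ or at time $2T-t$. Because of this coin, every test has mean total length exactly $2T$, whatever $\beta$ is.

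Put $\mu=(1-2ns)/a$ and $\mu'=4nsT=4H/n$. Choose a rational $a$ with $\mu+\mu'=1/\xi+O(R^{-3})$; then $a=\xi+o(1)$ lies in $(0,1)$. The rule has polynomial size, and we apply Lemma~\ref{lem:sim} to it.

\emph{The dissenter's centrality.} Let $g=1-(1-1/R)\sum_v\beta(G_v)\in[1/R,1]$. Ordinary mode stops with probability $ag$ at each step. Hence $\E\tau=\mu/g+\mu'$ and $p=g/(\mu+\mu'g)$. This is increasing and $1$-Lipschitz in $g$, and it equals $\xi+O(R^{-3})$ at $g=1$. Since $1-g\le nZ/R^3$,
\begin{equation}\label{eq:p}
|p-\xi|=O\big(n(Z+1)R^{-3}\big),\qquad p\le\tfrac34,\qquad p/g\ge\tfrac25 .
\end{equation}

\emph{The last letter.} Let $f_v$ be the probability that the bit in the test for $v$ is $1$. Let $h_v=1-(1-\beta(G_v))^{T-1}$, and let $q_v$ be the probability that the rule's last letter lies in $G_v$. There are three contributions to $q_v$. In ordinary mode, the last letter lies in $G_v$ with conditional probability $\beta(G_v)/(Rg)=sz_v/g$. An immediate stop at time $t$ in the test for $v$ has probability $2s(1-f_v)h_v/2$. Every other ending of a test is either an immediate stop on a different group, or is decided before the last letter is read. Therefore
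\begin{equation}\label{eq:q}
\frac{q_v}s=(1-2ns)\frac{z_v}g+(1-f_v)h_v+e_v,\qquad 0\le e_v\le2n\,\beta(G_v).
\end{equation}

\emph{Low distortion forces a fixed point.} Suppose $\Dist(\alpha)\le(1+L^{-\gamma})\Psi(L)$, so that $\Dist(\alpha)\le\Psi(L)+R^{-5}/L$. Put $\rho_v=p\,(q_v/s-1)$. By Cauchy--Schwarz,
\[
\sum_{l\in G_v}\Big(w_l-\frac pL\Big)^2\ge\frac{(pq_v-ps)^2}{sL}=\frac{s\rho_v^2}L .
\]
Lemma~\ref{lem:sim}(i), \eqref{eq:F} and \eqref{eq:p} now give $s\rho_v^2/16\le6R^{-5}+O\big(n^2(Z+1)^2R^{-6}\big)$. As $s=R^{-4}$ and $R=n^2$, this means that $|\rho_v|=O((Z+1)/n)$ for every $v$.

At a node with $z_v=Z$, \eqref{eq:p} and \eqref{eq:q} give $\rho_v\ge Z/3-1$. For large $n$ this forces $Z=O(1)$. Consequently $g=1-o(1)$, $p=\xi+o(1)$, $e_v=o(1)$ and $\rho_v=o(1)$, and \eqref{eq:q} becomes
\begin{equation}\label{eq:fixed}
z_v+(1-f_v)h_v=1+o(1)\qquad\text{for all }v .
\end{equation}

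\emph{Decoding.} Give node $v$ the value $0$ if $z_v\le1/6$, the value $1$ if $z_v\ge5/6$, and $\bot$ otherwise. If $f_v\ge0.9$, then \eqref{eq:fixed} gives $z_v\ge0.9-o(1)$, so $v$ has value $1$. If $f_v\le0.1$, then $v$ has value $0$. Indeed, $z_v>1/6$ would imply $h_v\ge0.99$, and the left side of \eqref{eq:fixed} would exceed $1/6+0.891>1.05$.

The count $X_u$ is binomial with mean $Hz_u$ and variance at most $Hz_u$, and it increases stochastically with $z_u$. Let $t\in\{\frac13,\frac12,\frac23\}$. Chebyshev's inequality at $z_u=t\pm\frac16$, with $36/H=0.01$, shows that
\[
\Pr(X_u\ge tH)\le0.01\ \text{ if } z_u\le t-\tfrac16,\qquad
\Pr(X_u\ge tH)\ge0.99\ \text{ if } z_u\ge t+\tfrac16 .
\]
At a NOR gate with output $v$, two inputs of value $0$ thus give $f_v\ge0.98$, and an input of value $1$ gives $f_v\le0.01$. At a PURIFY gate with input $u$, value $0$ gives $f_v\le0.01$ at both outputs, and value $1$ gives $f_v\ge0.99$ at both. Moreover, if $z_u\ge1/2$ the first output has value $1$, and if $z_u\le1/2$ the second output has value $0$. Every gate is therefore satisfied, and the assignment is computable from $\alpha$ in polynomial time. \qed

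\end{document}
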